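# Limits of Local Triangle-aware Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangle counts allow a network to be sparsified without global computation. Sotiropoulos and Tsourakakis sample $O(n\log n/(c\epsilon^2))$ edges to obtain a spectral sparsifier of any graph in which every edge has overlap similarity at least $c$. How much better can a local algorithm do?

First, we prove lower bounds. For fixed $c\le 1/4$, their bound is tight for independent sampling with probabilities determined by unlabeled local neighborhoods, and every algorithm with $o(\log n/\log\log n)$ rounds needs $\Omega(n/(c\epsilon^2))$ edges. Deterministic algorithms need $\Omega(\log^* n)$ rounds to reach linear size. We also construct graphs of overlap $1-o(1)$ on which sparsifying communities of fixed diameter $r$ separately leaves $n^{1+\Omega(1/r)}$ edges.

Secondly, we show that the factor $\log n$ can still be removed. With unbounded messages and local computation, a randomized constant-round algorithm always returns a sparsifier, of expected size $O(n\log(1/\epsilon)/(c^3\epsilon^2))$. For fixed $c$ this is optimal up to the factor $\log(1/\epsilon)$, and that factor disappears when every edge has Jaccard similarity at least $c$.

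## 1 INTRODUCTION

An edge that lies in many triangles has small effective resistance. Sotiropoulos and Tsourakakis [17] use this fact to sparsify *triangle-dense* graphs, in which each edge lies in a number of triangles proportional to the smaller degree of its endpoints. Their Theorem 3.4 uses $O(n\log n/\epsilon^2)$ samples, and its appeal is that it suits distributed computation. A centralized algorithm needs only $O(n/\epsilon^2)$ edges [4]. We ask whether the extra logarithm is the price of locality.

Throughout, $0<\epsilon\le1/2$. An *$\epsilon$-sparsifier* of $G$ is a subgraph $H$ with nonnegative weights such that
$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .$$
We call a graph *$c$-dense* if every edge has overlap similarity at least $c$ (Definition 3.1).

We work in the LOCAL model. Nodes have distinct identifiers in $\{1,\dots,n\}$ and know $n,c,\epsilon$. After $r$ rounds, the weight of an edge is an arbitrary function of the graph, identifiers and private random bits within distance $r$ of its endpoints.

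• We prove that better local sampling probabilities cannot improve [17], in any of $n$, $c$ and $\epsilon$. A factor $1/c$ remains necessary for local algorithms even if they coordinate their choices (Theorem 4.1, for $c\le1/4$).

• We rule out two natural routes to linear size. One is a deterministic constant-round algorithm (Theorem 4.2). The other is to split the edges into communities of bounded diameter and apply [4] to each. On some graphs of overlap $1-o(1)$, this is *polynomially* worse than sampling (Theorem 4.3).

• We give a randomized constant-round algorithm that reaches linear expected size for fixed $c$ and $\epsilon$, with no restriction on the degrees (Theorem 3.5). Each community measures its error against conductance borrowed from the surrounding graph. A second sampling stage prevents many degree scales from competing for the same conductance.

| Method on $c$-dense graphs, $c\le 1/4$ | Worst-case number of edges |
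|---|---|
| Triangle-aware sampling [15, 17] | $O(n\log n/(c\epsilon^2))$ |
| Independent sampling by local neighborhood type | $\Omega(n\log n/(c\epsilon^2))$ |
| Separate pieces of diameter $r$ | $n^{1+\Omega(1/r)}$ |
| Deterministic, $o(\log^*n)$ rounds | $\omega(n)$ |
| Any algorithm, $o(\log n/\log\log n)$ rounds | $\Omega(n/(c\epsilon^2))$ |
| Randomized, $O(1)$ rounds | $O(n\log(1/\epsilon)/(c^3\epsilon^2))$ |

**Table 1:** Summary. Randomized sizes are expectations. All rows but the first are proved here.

| Symbol | Description |
|---|---|
| $N(v)$, $d_v$ | Neighborhood and degree of $v$ |
| $d_e$, $t_e$ | $\min(d_u,d_v)$, and number of triangles containing $e=uv$ |
| $b_{uv}$, $L_e$ | $\mathbf 1_u-\mathbf 1_v$, and $b_eb_e^T$ |
| $L(F)$ | $\sum_{e\in F}L_e$ |
| $Q^+$ | Pseudoinverse of $Q$ |
| $\kappa$ | Largest ratio between the degrees of adjacent nodes |

**Table 2:** Notation.

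## 2 RELATED WORK

**Triangle-aware sampling.** Le [15] proved that $O(Z\log n/\epsilon^2)$ samples suffice for every graph, where $Z=\sum_e2/(t_e+2)$, and suggested using whole local neighborhoods in place of counts. On $c$-dense graphs $Z=O(n/c)$, as shown in [17]. This is the best constant-round bound for the class that we know of in the literature. Sparsifiers that preserve triangle cuts [13] solve a different problem.

**Spectral sparsifiers.** Sparsifiers were introduced in [19], and sampling by effective resistance in [18]. The linear-size constructions of [4] and, recently, [20] are centralized. The distributed algorithm of Koutis [14] handles all graphs, with polylogarithmically many rounds and polylogarithmic overhead in size.

Our algorithm uses three familiar ideas: random centers as in [3], sparsification relative to a larger matrix as in [7], and repeated Kadison–Singer halving as in [12].

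**Communities.** Gupta, Roughgarden and Seshadhri [11] extract dense clusters of radius two under an average notion of triangle density. For fixed $r$, the edges of any graph can be covered by sets of diameter $r$ and total size $n^{1+O(1/r)}$ [2]. Theorem 4.3 shows that overlap close to one can improve only the constant in the $O(1/r)$ term.

**Locality lower bounds.** Our use of high girth follows [9], and our use of Ramsey's theorem follows [8]. The test function in Theorem 4.2 comes from the standard proof that abelian Cayley graphs of small degree do not expand; see [1]. That independent sampling of a clique costs a logarithm is folklore.

**Theoretical preliminaries.** We use three known results. The first is the higher-rank extension, by Cohen [6] and Brändén [5], of a theorem of Marcus, Spielman and Srivastava [16].

**Theorem 2.1.** *Let $Y_1,\dots,Y_m$ be independent, finitely supported, positive semidefinite random matrices with $\sum_i\mathbb EY_i=I$ and $\mathbb E\operatorname{tr}Y_i\le\eta$. With positive probability, $\|\sum_iY_i\|\le(1+\sqrt\eta)^2$.*

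**Theorem 2.2** ([4]). *For $q$ large in terms of $\epsilon$, every $\epsilon$-sparsifier of the clique on $q$ nodes has $\Omega(q/\epsilon^2)$ edges.*

**Theorem 2.3** ([10], with a bipartite double cover). *For all $D,g\ge3$ there is a connected $D$-regular bipartite graph of girth at least $g$ on at most $D^{O(g)}$ nodes.*

## 3 PROPOSED METHOD

**Triangle-dense graphs.** We use the definition of [17], with its constant made explicit.

**Definition 3.1.** A graph without isolated nodes is *$c$-dense* if $t_e\ge c\,d_e$ for every edge $e$.

Order the nodes by degree, breaking ties by identifier. Each edge then has a *lower* and an *upper* end. When we write $e=vu$, the lower end is $v$. For $X\subseteq E$ put $z(X)=\sum_{e\in X}1/(cd_e)$. Then
$$\sum_{u\in N(v),\,u>v}\frac1{t_{vu}}\le\frac1c,\qquad z(E)\le\frac nc. \tag{1}$$

**Sampling without failure.** Our first lemma is a standard consequence of Theorem 2.1.

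**Lemma 3.2.** *Let $A_i$ be nonzero positive semidefinite matrices with $\sum_iA_i\preceq Q$, and call $\ell_i=\operatorname{tr}(Q^+A_i)$ the leverage of $A_i$. Let $0<\delta\le1/2$ and $\pi_i\in[0,1]$. There are probabilities $p_i\ge\pi_i$ with $p_i=O(\pi_i+\ell_i/\delta^2)$, and random weights $s_i\in\{0,1/p_i\}$ with $\mathbb Es_i=1$, such that every outcome satisfies*
$$-\delta Q\preceq\sum_i(s_i-1)A_i\preceq\delta Q .$$

*Proof.* Restrict to the range of $Q$ and normalize so that $Q=I$.

Suppose that $B_i\succeq0$, $T=\sum_iB_i\preceq I$ and $\operatorname{tr}B_i\le\eta\le1/2$. Let $Y_i$ be $2B_i\oplus0$ or $0\oplus2B_i$ according to a random sign $\sigma_i$. Add deterministic positive semidefinite matrices of small trace that sum to $(I-T)\oplus(I-T)$. The total is $(I+\sum\sigma_iB_i)\oplus(I-\sum\sigma_iB_i)$. Theorem 2.1 therefore gives signs with $\|\sum\sigma_iB_i\|\le5\sqrt\eta$.

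Let $p_i=2^{-j_i}$ be $\min\{1,\max(\pi_i,400\ell_i/\delta^2)\}$, rounded up to a power of two. Start with all weights equal to one and process $j=\max_ij_i,\dots,1$. At step $j$, a surviving item with $j_i\ge j$ has weight $2^{j_i-j}$, so its weighted trace is at most $2^{-j}\delta^2/400$.

Apply the signing to these weighted matrices divided by two, and negate all signs with probability $1/2$. Double the weights of the positive items and delete the negative ones. This preserves expected weights and changes the sum by at most $\frac\delta2\,2^{-(j+1)/2}$ in norm. The changes total less than $\delta$. In particular the sum stays below $2I$, as each step requires. ∎

**Borrowing conductance.** Routing every edge through its own triangles can overload the edges at a node of high degree. One extra step avoids this.

**Lemma 3.3.** *In a $c$-dense graph, each edge $f$ has a locally defined random walk of length at most three between its ends, with the following property. If $\theta_f(g)$ is the expected number of times the walk uses the edge $g$, then*
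$$\theta_f(g)\le5/t_f,\qquad\sum_f\theta_f(g)\le8/c .$$

*Proof.* For $x\in N(u)$, let $\Lambda_{ux}$ be the sum of $1/t_{v'u}$ over common neighbors $v'$ of $u$ and $x$ with $v'<u$. The walk of $f=vu$ first moves from $v$ to a uniform common neighbor $x$. With probability $1/(1+\Lambda_{ux})$ it then moves to $u$. For each $v'$ in the sum, with probability $1/(t_{v'u}(1+\Lambda_{ux}))$ it moves to $v'$ and then to $u$.

Any given step $v\to x$, $x\to u$ or $x\to v'$ has probability at most $1/t_f$. So does a given step $v'\to u$, because at most $t_{v'u}$ choices of $x$ lead to it. Only a step $x\to v'$ can cross a fixed edge in both directions. Hence $\theta_f(g)\le5/t_f$.

Now sum over $f$. By (1), a directed edge carries mass at most $1/c$ as a first step. The mass that reaches $x$ in one step and is bound for $u$ is exactly $\Lambda_{ux}$. Thus $x\to u$ carries at most $1$, and $x\to v'$ carries at most $\sum_{u>v'}1/t_{v'u}\le1/c$. Finally, $v'\to u$ carries at most $t_{v'u}/t_{v'u}=1$. Adding both directions gives at most $8/c$. ∎

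Suppose each node $w$ makes a *request* $\lambda_{wx}\in[0,t_{wx}]$ for each neighbor $x$. Requests are indexed by ordered pairs. Define the *budget* $M_w$ by
$$\mu_w(g)=\max_x\lambda_{wx}\theta_{wx}(g),\qquad M_w=\sum_g\frac{\mu_w(g)}{\sum_{w'}\mu_{w'}(g)}\,L_g ,$$
where $0/0=0$. The competition that $w$ meets on the way to $x$ is measured by
$$K_{wx}=\sum_{w'}K^{w'}_{wx},\qquad K^{w'}_{wx}=\sum_g\theta_{wx}(g)\,\mu_{w'}(g).$$
Let $\bar K^{w'}_{wx}$ be $K^{w'}_{wx}$ with the maximum in $\mu_{w'}$ replaced by a sum. Both quantities depend only on the requests of $w'$.

**Lemma 3.4.** *The budgets satisfy the following.*

*(a) $\sum_wM_w\preceq L_G$.*

*(b) If $\lambda_{wx}>0$, the effective resistance between $w$ and $x$ in $M_w$ is at most $K_{wx}/\lambda_{wx}$.*

*(c) $K^{w'}_{wx}\le\min(15,\bar K^{w'}_{wx})$. If every request has expectation at most $a$, then $\mathbb E\sum_{w'}\bar K^{w'}_{wx}\le48a/c$.*

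*Proof.* Part (a) is immediate. The walk of $wx$ gives a unit flow of magnitude at most $\theta_{wx}(g)$ on each $g$. Since $\mu_w(g)\ge\lambda_{wx}\theta_{wx}(g)$, its energy in $M_w$ is at most $K_{wx}/\lambda_{wx}$. This proves (b). Part (c) follows from $\mu_{w'}(g)\le5$, $\sum_g\theta_{wx}(g)\le3$ and Lemma 3.3, as each edge accounts for two requests. ∎

**One level of the algorithm.** A level receives a set $X\subseteq E$, a parameter $h\ge1$ and an accuracy $\delta$. Each node $w$ draws an independent uniform *rank* $\rho_w\in(0,1)$.

An edge $e\in X$ is *captured* if some common neighbor $w$ of its ends has $\rho_w\le1/t_e$. Its *center* is the such node of least rank. The *bundle* $F_{wu}$ consists of the edges with center $w$ and upper end $u$.

Let $X_{wu}$ be the set of edges of $X$ with upper end $u$ that form a triangle with $w$, and put $y_{wu}=\sum_{e\in X_{wu}}t_e^{-2}$. Then
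$$\sum_{w,u}y_{wu}\le z(X),\qquad|F_{wu}|\le y_{wu}/\rho_w^2. \tag{2}$$

Call $w$ *small* if $\rho_w\le1/(chd_w)$. If $w$ is not small, call a pair $(w,x)$ with $x\in N(w)$ *near* if $\rho_w\le1/(cd_x)$. Call it *active* if it is not near and some $e\in X_{wx}$ has $\rho_w\le1/t_e$. An active pair, and its bundle, is

- *heavy* if $\rho_w\le y_{wx}$;
- *medium* if $y_{wx}<\rho_w\le y_{wx}/\delta^2$;
- *light* otherwise, in which case we put $\pi_{wx}=\delta^{-1}\sqrt{y_{wx}/\rho_w}<1$.

Given $X$, these types depend on $\rho_w$ alone. If $e=vu$ has a center $w$ that is not small, then $(w,v)$ is near and $(w,u)$ is near or active.

A center would like to request about $1/\rho_w$ for each bundle. Integrated over the ranks, this costs a logarithm. Steps B and C avoid the loss by sampling each light bundle *together with its request*.

---

**Algorithm 1** Level$(X,h,\delta)$

Draw the ranks and form the bundles. In every step, near pairs $(w,x)$ request $cd_x/h$, unspecified requests are zero, and budgets are recomputed. Each center $w$ applies Lemma 3.2 with its own coins, taking $Q$ to be $M_w$ plus the sum of the matrices it samples. In Steps A and C all $\pi_i$ are zero.

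**A.** Medium pairs request $1/(h\rho_w)$. Center $w$ samples the matrices $L_e$ of its edges outside light bundles.

**B.** Light pairs request $\pi_{wu}/(h\rho_w)$. Center $w$ samples the matrices $L(F_{wu})$ of its nonempty light bundles, with probabilities $p_{wu}\ge\pi_{wu}$. Call the weights $s_{wu}$, and set $s_{wu}=0$ for empty bundles.

**C.** Light pairs request $s_{wu}\pi_{wu}/(h\rho_w)$. Center $w$ samples the matrices $s_{wu}L_e$ of the edges in its surviving light bundles.

**Return** the weighted edges from Steps A and C.

---

All requests are admissible. For a near pair, $cd_x\le1/\rho_w<chd_w$. For an active pair, $1/(h\rho_w)<c\min(d_x,d_w)$, and light pairs have $s_{wx}\pi_{wx}\le1$. So every request is at most $c\min(d_x,d_w)\le t_{wx}$.

**Theorem 3.5.** *There is a randomized $O(1)$-round LOCAL algorithm that always returns an $\epsilon$-sparsifier of a $c$-dense graph. The expected number of edges is*
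$$O\!\left(\frac n{\epsilon^2}\left(\frac1{c^3}+\frac{\log\min(\kappa,1/\epsilon)}{c^2}\right)\right).$$

*Proof.* We first analyze one level, with $X$ fixed.

*Error.* Different centers have disjoint edge sets. By Lemmas 3.2 and 3.4(a), Steps A and B each incur an error between $\pm2\delta L_G$. Step C incurs an error between $\pm(2+2\delta)\delta L_G$. The output therefore represents the captured edges within $\pm7\delta L_G$.

The expected output size is $O(\delta^{-2})$ times the expected total leverage in Steps A and C.

*Leverage in Step A.* A small center has total leverage at most $d_w$, by rank. Small centers thus contribute at most $n/(ch)$ in expectation.

For any other center $w$, let $B$ have as columns the vectors $b_{vu}$ of its edges in this step. Form $B'$ by replacing $b_{vu}$ with $b_{vw}$ whenever $(w,u)$ is heavy. The rank of $B-B'$ is at most the number $H_w$ of heavy pairs at $w$, and the columns of $B'$ lie in the range of $M_w$.

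We have $B^TQ^+B\preceq I$. On the kernel of $B-B'$, its quadratic form is at most that of $B'^TM_w^+B'$, because $Q\succeq M_w$. Hence the total leverage satisfies
$$\operatorname{tr}(B^TQ^+B)\le H_w+\operatorname{tr}(B'^TM_w^+B').$$
By (2), $\mathbb E\sum_wH_w\le z(X)$.

Let $e=vu$ be one of these edges. Then $\lambda_{wv}\ge cd_e/h$, and the same holds for $\lambda_{wu}$ unless that pair is heavy. By Lemma 3.4(b) and the triangle inequality for resistance, $e$ contributes at most $h(K_{wv}+K_{wu})/(cd_e)$ to the last trace.

Near requests have expectation at most one. The rank of a medium pair $(w,x)$ lies in $(y_{wx},y_{wx}/\delta^2]$. Since the pair is active, the rank also lies in $(1/(cd_x),\kappa/(cd_x)]$. Integrating $1/\rho$, every request has expectation at most
$$a=1+\min\{2\ln(1/\delta),\ln\kappa\}.$$
Requests of different nodes are independent, so Lemma 3.4(c) gives $\mathbb E[K_{wx}\mid\rho_w]\le15+48a/c$.

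An edge $e$ has $t_e$ possible centers, and each must satisfy $\rho_w\le1/t_e$. The expected leverage in Step A is therefore
$$O\big(n/(ch)+a\,h\,z(X)/c\big). \tag{3}$$

*Leverage in Step C.* Let $K$ and $\bar K$ refer to Step B, and $K'$ to Step C. Requests in Step B have expectation at most $3$, since
$$\int_{y/\delta^2}^\infty\frac{\sqrt y}{\delta}\,\rho^{-3/2}\,d\rho=2 .$$
Given the ranks, centers sample independently and $\mathbb Es_{w'x}\le1$. Thus
$$\mathbb E[K'_{wx}\mid\text{ranks, coins of }w]\le\hat K_{wx}:=15+\sum_{w'\ne w}\bar K^{w'}_{wx}. \tag{4}$$

Fix a nonempty light bundle $F=F_{wu}$, and drop the subscripts of $\pi,p,s,y,\rho$. Its edges satisfy $\rho\le1/(cd_e)$. By Lemma 3.4(b), its leverage $\ell$ in Step B satisfies
$$\pi\ell\le h\sum_{e=vu\in F}\frac{K_{wv}+K_{wu}}{cd_e}. \tag{5}$$

If $F$ survives, its edge $e=vu$ has leverage at most $shK'_{wv}/(cd_e)+h\rho K'_{wu}/\pi$ in Step C. The weight $s$ cancels from the second term because it also multiplies the request. By (4), the expected leverage of $F$, given the ranks, is at most
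$$h\sum_{e=vu\in F}\frac{\hat K_{wv}}{cd_e}+h\hat K_{wu}\,\frac{p|F|\rho}{\pi}.$$

Here $p=O(\pi+\ell/\delta^2)$ and $|F|\rho\le z(F)$. By (2), also $|F|\rho\le y/\rho=\pi^2\delta^2$. It follows that $p|F|\rho/\pi=O(z(F)+\pi\ell)$. With (5), the bound becomes
$$O(h^2)\sum_{e=vu\in F}\frac{\hat K_{wv}+\hat K_{wu}(1+K_{wv}+K_{wu})}{cd_e}. \tag{6}$$

Given $\rho_w$, each numerator has expectation $O(c^{-2})$. Indeed, fix $w'\ne w$. The terms of $K_{wx}$ indexed by $w$ and $w'$ total at most $30$, and the other terms are independent of $\rho_w$ and $\rho_{w'}$. So
$$\mathbb E[K_{wx}\bar K^{w'}_{wu}\mid\rho_w]\le(30+144/c)\,\mathbb E\bar K^{w'}_{wu},$$
and Lemma 3.4(c) bounds the sum over $w'$.

As in Step A, enlarge the sum in (6) to all edges $e\in X$ and common neighbors $w$ with $\rho_w\le1/t_e$. The expected leverage in Step C is then
$$O\big(h^2z(X)/c^2\big). \tag{7}$$

*All levels.* Put $X_0=E$. For $0\le j<\lceil\log_2n\rceil$, run Level$(X_j,h_j,\delta_j)$ with fresh ranks and
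$$h_j=2^{j/3},\qquad\delta_j=\frac{\epsilon}{12(j+1)^2}.$$
Let $X_{j+1}$ consist of the uncaptured edges of $X_j$. Keep the edges that are never captured, with weight one.

Each level captures an edge with probability $1-(1-1/t_e)^{t_e}\ge1/2$. Hence $\mathbb Ez(X_j)\le2^{-j}n/c$, and in expectation at most $n$ edges are never captured. Since $7\sum_j\delta_j\le\epsilon$, the output is always an $\epsilon$-sparsifier.

By (3) and (7), level $j$ returns $O\big(2^{-j/3}\delta_j^{-2}n(a_j/c^2+1/c^3)\big)$ edges in expectation, where $a_j$ is the value of $a$ at $\delta_j$. Summing over $j$ gives the stated size.

Finally, whether $e\in X_j$ depends only on the ranks of its common neighbors. All levels can therefore run simultaneously, and every other operation has constant radius. ∎

As an example, suppose every edge has Jaccard similarity $t_e/(d_u+d_v-t_e)\ge c$. Then $G$ is $c$-dense and $\kappa\le1/c$, so the algorithm keeps $O(n/(c^3\epsilon^2))$ edges in expectation. For fixed $c$, Theorem 2.2 shows that no centralized algorithm has a better worst case.

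## 4 LOWER BOUNDS

### 4.1 Sampling and local coordination

Call an algorithm an *independent sampler* if it keeps each edge $e$ independently with probability $p_e$ and weight $1/p_e$. Here $p_e$ may depend on $n,c,\epsilon$ and the isomorphism type of the radius-$r$ neighborhood of $e$. This covers probabilities computed from the edge's triangle count and endpoint degrees, and from resistances within that neighborhood.

**Theorem 4.1.** *Fix $0<c\le1/4$ and $\epsilon$. Consider an algorithm with $r=o(\log n/\log\log n)$ rounds that returns an $\epsilon$-sparsifier of every connected $c$-dense graph with probability at least $2/3$. For infinitely many $n$ there is such a graph on which its expected number of edges is*

*(a) $\Omega(n/(c\epsilon^2))$;*

*(b) $\Omega(n\log n/(c\epsilon^2))$, if it is an independent sampler.*

*The implied constants are absolute.*

*Proof.* Put $k=\lfloor1/(2c)\rfloor\ge2$. Take $g$ large and $q=g^2$. Apply Theorem 2.3 with $D=kq$. Split each left node into nodes of degree $k$ and each right node into nodes of degree $q$. Splitting does not reduce the girth. Keep one component.

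Let $G$ be the graph on the $n$ left nodes in which the neighbors of each right node form a clique. Every node lies in $k$ cliques of size $q$, and
$$\frac{t_e}{d_e}=\frac{q-2}{k(q-1)}\ge c .$$
The girth gives $n\ge q^{\Omega(g)}$, so $\log n=\Theta(g\log g)$. Consequently $r=o(g)$, $q=\omega(\log n)$ and $q=n^{o(1)}$.

For one of the cliques $C$, let $T$ be the union of all cliques that contain a node within distance $r+1$ of $C$. This is a tree of cliques on $n^{o(1)}$ nodes, and its shape does not depend on $C$.

Build a second graph $G'$ from $\lfloor\sqrt n\rfloor$ disjoint copies of $T$. In each copy, mark one node at distance $r+2$ from the central clique. Add new nodes until there are $n$, and make the marked and new nodes into a single clique. The graph $G'$ is connected and $c$-dense.

Deleting the edges of a central clique of $G'$ separates its nodes from one another. Any vector on the clique therefore extends to $G'$ with zero energy on all other edges. So a sparsifier of $G'$ restricts to a sparsifier of *each* central clique.

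(a) Give one copy of $T$ the identifiers it has around $C$ in $G$. The output on $C$ then has the same distribution in both graphs. By Theorem 2.2, it contains $\Omega(q/\epsilon^2)$ edges with probability at least $2/3$. Summing over the $kn/q$ edge-disjoint cliques of $G$ proves (a).

(b) All edges of $G$, and all edges of the central cliques of $G'$, receive the same probability $p>0$. Put $\nu=(q-1)p$. The expected size on $G$ is $kn\nu/2$, so it suffices to show $\nu=\Omega(\log n/\epsilon^2)$. This is clear if $p>1/2$, so assume otherwise.

Choose one node in each central clique. Its number of sampled edges in that clique is $Y\sim\mathrm{Bin}(q-1,p)$, and success requires $Y\ge(1-\epsilon)\nu$. Let $x$ be the largest integer strictly below $(1-\epsilon)\nu$. Then $\nu-x\le\min(\nu,\epsilon\nu+1)$. The standard relative entropy bounds give
$$\Pr[Y=x]\ge\frac1q\,e^{-(q-1)\,\mathrm{KL}(x/(q-1)\,\|\,p)}\ge\frac1q\,e^{-2(\nu-x)^2/\nu}\ge\frac1q\,e^{-4-4\epsilon^2\nu}.$$
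These $\lfloor\sqrt n\rfloor$ failure events are independent. Success with probability $2/3$ forces $e^{4\epsilon^2\nu}=\Omega(\sqrt n/q)$, as required. ∎

### 4.2 Deterministic algorithms

Theorem 3.5 never errs, but it does use randomness. This cannot be avoided.

**Theorem 4.2.** *There is an absolute constant $a>0$ with the following property. Let $r\ge1$ and $d=\lfloor a\log^*n/r\rfloor\ge3$. Any deterministic $r$-round algorithm that returns a $\frac12$-sparsifier of every connected $\frac13$-dense graph keeps $\Omega(n\log d)$ edges on some input.*

*Proof.* Place $n$ nodes on a cycle and join those at cyclic distance at most $d$. The degrees are $2d$ and $t_e\ge d-1$, so the graph is $\frac13$-dense.

Let $S_i\subseteq\{1,\dots,d\}$ be the set of offsets $s$ for which the edge $\{i,i+s\}$ is kept. It is a fixed function of the identifiers in a window of $\ell=(2r+3)d+1$ positions. Color each $\ell$-set of identifiers by the value of this function on its increasing arrangement.

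The Ramsey number for $\ell$-sets, $2^d$ colors and homogeneous sets of size $200\ell$ is at most a tower of twos of height $O(\ell)$. For small $a$, this is at most $n/2$. We can thus extract disjoint homogeneous sets of size $200\ell$ that cover at least half of the identifiers. Place each set in increasing order on a block of consecutive positions.

Within a block, at least $199\ell$ consecutive nodes have the same offset set $S$. It remains to prove $|S|\ge\log_{10}d$.

Suppose that $10^{|S|}<d$. By pigeonhole, there is $m\in\{1,\dots,d-1\}$ such that $ms/d$ is within $1/10$ of an integer for every $s\in S$. Take an interval $J$ of $100d$ of these nodes. Let $f(j)=e^{2\pi\mathrm i\,mj/d}$ on $J$, and let $f=0$ elsewhere. The sparsifier inequalities extend to complex vectors.

Since $\sum_{s=1}^d|1-e^{2\pi\mathrm i\,ms/d}|^2=2d$, the first $99d$ nodes of $J$ give $f^*L_Gf\ge198d^2$.

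Weighted degrees in the sparsifier $H$ are at most $3d$. Its edges inside $J$ therefore have total weight at most $150d^2$, and each has squared difference at most $(2\pi/10)^2<0.4$. Edges leaving $J$ meet its first or last $d$ nodes, so they contribute at most $6d^2$. Thus $f^*L_Hf\le66d^2<\frac12f^*L_Gf$, a contradiction. ∎

### 4.3 Communities and overlap similarity

**Could each community simply be sparsified on its own?** This would work if the edges could be covered by tight communities with few memberships per node. The next example shows that no such cover need exist, even when the overlap is nearly one. Communities may overlap, and we require only that they have small diameter in $G$.

**Theorem 4.3.** *For all integers $r\ge1$ and $k\ge3$, there is a connected $(1-2/k)$-dense graph $G$ on $n\le k^{O(r)}$ nodes with the following properties.*

*(a) If node sets of diameter at most $r$ cover every edge, their total size is at least $kn/3$.*

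*(b) If the edges are partitioned into subgraphs whose node sets have diameter at most $r$, and each subgraph is replaced by an $\epsilon$-sparsifier of itself, at least $kn/3$ edges remain.*

*For fixed $r$ and $k\to\infty$, both bounds are $n^{1+\Omega(1/r)}$.*

*Proof.* By Theorem 2.3, take a connected $k$-regular bipartite graph $\Gamma$ of girth greater than $2r+1$, with $N\le k^{O(r)}$ nodes on each side.

Replace each left node $A$ by a clique $U_A=\{u_{A,i}:1\le i\le k^4\}$. Replace each right node $B$ by an independent set $V_B=\{v_{B,i}:1\le i\le k^4\}$ and a clique $W_B$ of $k^2$ *hubs*. Join $W_B$ completely to $V_B$.

For each edge $AB$ of $\Gamma$, join $W_B$ completely to $U_A$, and add the matching $\{u_{A,i}v_{B,i}\}_i$. Let $X$ be the union of these matchings. It consists of $k^4$ disjoint copies of $\Gamma$. Since $n\le3Nk^4$, we have $|X|=Nk^5\ge kn/3$.

We check the overlap of each kind of edge.

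- An edge of $X$ has $t_e=k^2$ and $d_e=k^2+k$.
- An edge inside $W_B$, or between $W_B$ and $V_B$, has $t_e=d_e-1$ and $d_e\ge k^2$.
- An edge inside $U_A$, or between $U_A$ and a hub, has $t_e\ge k^4-2$ and $d_e\le k^4+k^3+k-1$.

In every case $t_e/d_e\ge1-2/k$.

Map $U_A$ to $A$ and $V_B\cup W_B$ to $B$. This map does not increase distances. A set $S$ of diameter at most $r$ is therefore mapped into a ball of radius $r$ in $\Gamma$, which induces a tree. It follows that the edges of $X$ inside $S$ form a forest.

So $S$ contains fewer than $|S|$ edges of $X$, which proves (a). A sparsifier preserves connected components, so it has at least as many edges as any forest in the graph it sparsifies. Summing over the subgraphs proves (b). ∎

For fixed $\epsilon$, Theorem 3.5 keeps $O(n)$ edges of these same graphs in expectation. Using conductance from outside a community can therefore save a polynomial factor.

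## 5 OPEN PROBLEMS

For fixed $c\le1/4$ and $\epsilon$, the logarithm in triangle-aware sparsification is necessary for independent local sampling, and constantly many randomized rounds remove it. Two gaps remain between Theorems 3.5 and 4.1(a): the power of $1/c$, and the factor $\log(1/\epsilon)$ when adjacent degrees differ widely.

Can a constant-round algorithm keep only $O(\epsilon^{-2}\sum_e1/(t_e+2))$ edges of every graph? Our algorithm also uses large messages and finds its signings by exhaustive search. We do not know whether short messages and polynomial local computation suffice.
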